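# Root-*m* Recovery of Latent Factors from a Fixed Number of Samples without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Summary.** Leek (2011) proved that the right singular vectors of a genomic data matrix are consistent for the latent factors when the sample size $n$ is fixed and the number of features $m$ diverges. His theorem requires noise with bounded fourth moments. We remove the moment condition. Each feature may have its own unknown noise distribution, skewed or without a mean, provided that the heavy-tailed part is exchangeable across samples. A robust eigen-decomposition is then almost surely consistent for every configuration of the factors. For exchangeable noise, we also estimate the number of factors consistently and the factor space at the parametric rate $m^{-1/2}$. This holds if there are fewer than $\lfloor n/2\rfloor$ factors, or the noise is symmetric, or its tails are lighter than Cauchy tails. Without any of these three conditions the parametric rate can be unattainable. Eigenvalues and individual eigenvectors are harder to estimate than the factor space: for tail index $p<4$, their minimax rate is $m^{-p/(4+p)}$.

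**Key words:** Exchangeability; Factor model; Heavy tails; Incidental parameters; Minimax rate; Singular value decomposition.

## 1. Introduction

A genomic experiment typically records many features on few samples. Variation shared by the features, such as a batch effect, is commonly described by the conditional factor model

$$X^m=\Gamma^mG+U^m. \tag{1}$$

Here $X^m$ is the $m\times n$ data matrix, $G$ is a fixed $r\times n$ matrix of factors, $\Gamma^m$ holds nonrandom coefficients, and $U^m$ is noise. We write row $i$ as the column vector $x_i=\theta_i+u_i$, where $\theta_i=G^\top\gamma_i$. The *factor space* $V$ is the row space of $G$.

Suppose that $m^{-1}\Gamma^{m\top}\Gamma^m\to\Delta$. Theorem 1 of Leek (2011) recovers the eigenvalues and leading eigenvectors of $G^\top\Delta G$ from $m^{-1}X^{m\top}X^m$. It assumes independent, mean zero errors with bounded fourth moments and a common variance within each feature. That estimator needs some restriction on the tails. Under independent Cauchy errors, for example, the diagonal of $X^{m\top}X^m$ has order $m^2$ and overwhelms the signal.

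Bounding the influence of large observations does not by itself solve the problem. It introduces a bias that depends on the noise distributions. With $n$ fixed, neither the coefficients nor the noise distribution of any one feature can be learned, so both are incidental parameters in the sense of Neyman and Scott (1948).

We first show that Leek's conclusion holds without moments, using robust distances between samples. We then eliminate the bias from estimation of $V$ by means of exact distributional identities. This gives root-$m$ accuracy even when the noise has no finite moment of any positive order. Lower bounds show that the same accuracy is impossible for the eigenvalues. The results apply in particular to the dependence kernel of Leek and Storey (2008).

## 2. Singular Value Decomposition without Moments

Several extensions of the fixed-$n$ theory address unequal variances. Chen and Storey (2015) use known variance functions and eighth moments. Fortin, Gagliardini, and Scaillet (2023) apply covariance-based factor analysis to short panels. Zhang, Cai, and Wu (2022) impute the diagonal of a covariance matrix under incoherence. All of these require finite noise variances.

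Work that avoids moments makes other restrictions. Han and Liu (2018) and He et al. (2022) assume elliptical distributions, which excludes noise with independent non-Gaussian coordinates. Cen, Yan, and Cho (2026) estimate factor models without moment constraints as both dimensions diverge. Gassiat, Le Corff, and Lehéricy (2022) allow unknown noise in fixed dimension, but it has one distribution for all observations, is independent of the signal, and the signal must satisfy a dependence condition. To our knowledge, no earlier result gives root-$m$ recovery for fixed $n$ under unknown, feature-specific, nonelliptical noise without moments.

Our constructions draw on established ideas. The first estimator combines truncation (Catoni, 2012; Minsker, 2018), the symmetry of pairwise differences (Honoré and Powell, 1994), and classical scaling (Torgerson, 1952). The second is a minimum distance estimator (Wolfowitz, 1957). Its closest precursor is the cyclic permutation test of Lei and Bickel (2021), which compares permuted linear statistics that agree on a known regression design. Here the design is the unknown, and the main task is to show that such comparisons determine it with a linear error bound.

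### 2.1 *Assumptions*

Let $n\ge3$. We treat two settings together.

- In the **exchangeable setting**, $\mathcal G$ is the group of permutations of the samples and $\mathcal E=\{a\in\mathbb R^n:\sum_ja_j=0\}$. A feature's overall level cannot be distinguished from exchangeable noise. We therefore center the rows of $X^m$, $G$, and $U^m$, keeping the same symbols. The number $r$ does not count an intercept.
- In the **signed setting**, $\mathcal G$ consists of permutations combined with sign changes of the coordinates, and $\mathcal E=\mathbb R^n$. No centering is needed.

Write $d=\dim\mathcal E$. The orthogonal projection onto a subspace $Y$ is $P_Y$, and $\|\cdot\|$ is the operator norm. We assume the following.

1. The vectors $u_i$ are independent, and $u_i=\xi_i+\varepsilon_i$ with $\xi_i$ independent of $\varepsilon_i$. The law of $\xi_i$ is invariant under $\mathcal G$. The vector $\varepsilon_i$ has mean zero and covariance $\sigma_i^2P_{\mathcal E}$. Either component may vanish.
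2. $G$ has rank $r$, where $1\le r<d$, and $m^{-1}\Gamma^{m\top}\Gamma^m$ converges to a positive definite matrix $\Delta$.
3. With $y_i=\theta_i+\varepsilon_i$ and
$$\tau_m(L)=\frac1m\sum_{i=1}^m\mathrm E\big[|y_i|^2\,1\{|y_i|+|\xi_i|>L\}\big],$$
we have $\lim_{L\to\infty}\limsup_m\tau_m(L)=0$.

Put $M^m=m^{-1}\sum_i\theta_i\theta_i^\top$ and $M=G^\top\Delta G$.

The exchangeable setting includes errors that are independent and identically distributed within each feature, with an arbitrary law that changes from feature to feature. The signed setting includes the same errors when their laws are symmetric about zero. Both allow dependence within a feature. Leek's noise is covered by taking $\xi_i=0$ in the signed setting.

Assumption 3 imposes no rate of tail decay on $\xi_i$. It holds if the $\xi_i$ are tight, the $\varepsilon_i$ have bounded fourth moments, and the empirical distributions of $|\gamma_i|^2$ are uniformly integrable. This last condition, which bounded coefficients satisfy, is the only addition to Leek's hypotheses.

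To state rates, let $\mathcal C_m(p,B)$ be the class of models on $m$ features that satisfy Assumption 1 with $\varepsilon_i=0$, have $r<d$, and obey

$$|\theta_i|\le B,\qquad \lambda_r(M^m)\ge\frac1B,\qquad \frac1m\sum_{i=1}^m\Pr(|u_i|>L)\le BL^{-p}\quad(L>0).$$

### 2.2 *Consistency of Eigenvalues and Eigenvectors*

Define

$$\rho(z)=\begin{cases}z^2,&|z|\le1,\\ 2-(2-|z|)^2,&1<|z|\le2,\\ 2,&|z|>2,\end{cases}\qquad\quad \rho_L(z)=L^2\rho(z/L).$$

Let $\mathcal A$ consist of the vectors $(e_j-e_k)/\sqrt2$ for $j<k$. In the signed setting, include $(e_j+e_k)/\sqrt2$ as well. Let $Z^m$ be the symmetric operator on $\mathcal E$ that solves, by least squares,

$$a^\top Z^ma=\frac1m\sum_{i=1}^m\rho_{L_m}(a^\top x_i),\qquad a\in\mathcal A. \tag{2}$$

Set $W^m=Z^m-\lambda_{\min}(Z^m)P_{\mathcal E}$, where the smallest eigenvalue is taken on $\mathcal E$. We extend $W^m$ by zero on $\mathcal E^\perp$. When $L_m=\infty$, equation (2) returns $m^{-1}X^{m\top}X^m$.

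**Theorem 1.**

*(i) Suppose Assumptions 1–3 hold, $L_m\to\infty$, and $L_m^4\log m/m\to0$. Then $W^m\to G^\top\Delta G$ almost surely. In particular,*

$$\lambda_j(W^m)\to_{a.s.}\lambda_j(G^\top\Delta G),\qquad j=1,\dots,n,$$

*and the eigenvectors belonging to simple eigenvalues converge almost surely, up to sign.*

*(ii) If $0<p<4$ and $L_m=m^{1/(4+p)}$, then*

$$\sup_{\mathcal C_m(p,B)}\mathrm E\|W^m-M^m\|=O\big(m^{-p/(4+p)}\big).$$

All proofs are in the Appendix. The choice $L_m=m^{1/5}$ gives consistency without knowledge of the tails, and we use it in the constructions below.

### 2.3 *Estimation of $r$ and of the Factor Space*

From now on, take $\varepsilon_i=0$. If $g\in\mathcal G$ and $t-gt$ is orthogonal to $V$, then

$$t^\top x_i\ \overset{d}{=}\ (gt)^\top x_i\qquad\text{for every feature }i. \tag{3}$$

Indeed, the signal terms are equal and the noise terms have the same law. Let $\hat F_t$ be the empirical distribution function of the numbers $t^\top x_i$. We measure the fit of a subspace $Y\subset\mathcal E$ by

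$$Q(Y)=\sup\big\{|\hat F_t(z)-\hat F_{gt}(z)|:\ z\in\mathbb R,\ t\in\mathcal E,\ g\in\mathcal G,\ t-gt\perp Y\big\}.$$

We need an explicit supply of identities of the form (3). Choose $\lfloor n/2\rfloor$ disjoint pairs $\{j,k\}$ of samples, and call the span of the corresponding vectors $(e_j-e_k)/\sqrt2$ a *pair space*. Let $\mathcal T$ consist of $\mathcal E$ and all pair spaces. We use the standard coordinates on $\mathcal E$, and coordinates in the displayed basis on a pair space.

Given an ordering of the coordinates of $T\in\mathcal T$, define

$$(Ka)_j=\sum_{k\text{ before }j}a_k-\sum_{k\text{ after }j}a_k. \tag{4}$$

When $T=\mathcal E$ in the exchangeable setting, center the resulting vector.

**Lemma 1.** *For every $T\in\mathcal T$, every ordering, and every $a\in T$, there is $g\in\mathcal G$ with $g(Ka+a)=Ka-a$.*

The two vectors differ by $2a$. Thus every direction in $\mathcal E$ orthogonal to $V$ supplies exact identities, whatever the value of $G$.

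These identities can also hold for some spurious subspaces, which we exclude using $W^m$. For $T\in\mathcal T$, let $\hat a_T$ minimize $a^\top W^ma$ over the unit vectors of $T$. Call a proper subspace $Y\subset\mathcal E$ *admissible* if

$$\operatorname{dist}(\hat a_T,\,T\cap Y^\perp)\le\tfrac14\qquad\text{whenever }T\in\mathcal T\text{ and }\dim T>\dim Y.$$

Let $\hat r$ be the least dimension of an admissible $Y$ with $Q(Y)\le m^{-1/3}$. Let $\hat V$ minimize $Q$ over admissible subspaces of that dimension. The minimum is attained because $Q$ takes finitely many values, and any measurable rule may break ties. If no such $Y$ exists, put $\hat r=d$ and $\hat V=\mathcal E$.

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\varepsilon_i=0$, together with at least one of the following:*

- *(a) $u_i$ and $-u_i$ have the same law for every $i$;*
- *(b) $\lim_{L\to\infty}\limsup_m\,(L/m)\sum_i|\theta_i|\Pr(|u_i|>L)=0$;*
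- *(c) $r<\lfloor n/2\rfloor$.*

*Then there are constants $C,c,m_0>0$ such that, for all $m\ge m_0$ and $s\ge0$,*

$$\Pr\Big\{\hat r\ne r\ \text{ or }\ \|P_{\hat V}-P_V\|>\frac{C(1+s)}{\sqrt m}\Big\}\le e^{-s^2}+Ce^{-cm^{1/5}}.$$

*In particular, $\hat r=r$ for all large $m$ almost surely, and $\|P_{\hat V}-P_V\|=O_P(m^{-1/2})$.*

The same estimator serves in all three cases. Condition (a) is automatic in the signed setting. Condition (b) holds if $\sup_i\Pr(|u_i|>L)=o(1/L)$. Under (c), neither symmetry nor a tail rate is needed. No case requires incoherence or general position of $G$, or gaps between the positive eigenvalues.

Under (a) or (b), the pair spaces may be omitted from $\mathcal T$. The constants are then uniform over $\mathcal C_m(p,B)$ for $p>1$, and over its members satisfying (a) for every $p>0$.

## 3. Lower Bounds

The rate in Theorem 2 cannot be improved even for standard Gaussian noise. Rotating all the $\theta_i$ through an angle of order $m^{-1/2}$ changes the law of the data by a bounded Kullback–Leibler divergence. The next theorem addresses the rate in Theorem 1 and the need for conditions (a)–(c).

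**Theorem 3.**

*(i) Fix $0<p<4$ and a sufficiently large $B$. There is $c>0$ such that, for all large $m$,*

$$\inf_{\hat\lambda}\ \sup_{\mathcal C_m(p,B)}\Pr\big\{|\hat\lambda-\lambda_1(M^m)|\ge cm^{-p/(4+p)}\big\}\ge\tfrac14.$$

*This holds even if $V$ is known and the noise is Gaussian with feature-specific variances. For $r\ge2$, the same bound holds for the leading eigenvector up to sign, even if $\lambda_1(M^m)-\lambda_2(M^m)\ge1/r$.*

*(ii) In the exchangeable setting with $n=3$ and $r=1$, there is $B$ such that, for every $A>0$,*

$$\liminf_{m\to\infty}\ \inf_{\tilde V}\ \sup_{\mathcal C_m(1,B)}\Pr\big\{\|P_{\tilde V}-P_V\|>Am^{-1/2}\big\}\ge\tfrac14.$$

By part (i), Theorem 1(ii) is minimax optimal. Its exponent reaches $1/2$ only as $p$ reaches 4. Thus a tail condition of the strength Leek assumed is needed for root-$m$ estimation of the eigenvalues, though not of the factor space.

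Part (ii) shows that conditions (a)–(c) cannot all be dropped from a uniform root-$m$ result. It also shows that the tail condition $o(1/L)$ cannot be weakened to $O(1/L)$. The construction uses skewness to imitate a shift. A related ambiguity in the center of a Cauchy law was studied by Puccetti et al. (2019).

## 4. Practical Estimation of the Factor Space

The criterion $Q$ is expensive to minimize. Under (a) or (b), a short iteration attains the same rate once $r$ is known.

Let $K^{jk}$ be the map (4) for the ordering that lists $j$, then $k$, then the other coordinates in increasing order. For a truncation level $L$, put

$$\psi^{jk}(a)=\frac1{4m}\sum_{i=1}^m\Big[\rho_L\{(K^{jk}a+a)^\top x_i\}-\rho_L\{(K^{jk}a-a)^\top x_i\}\Big].$$

Let $\Omega(a)$ be the skew-symmetric matrix with off-diagonal entries

$$\Omega_{jk}(a)=\tfrac12\{\psi^{kj}(a)-\psi^{jk}(a)\}. \tag{5}$$

Let $H$ be the pseudoinverse of the best rank $r$ approximation to $W^m$. Starting from each vector of an orthonormal basis of $\mathcal E\cap\ker H$, repeat the update

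$$a\leftarrow a-H\,\Omega(a)\,a$$

$\lceil\log_2m\rceil$ times. Let $\check V$ be the orthogonal complement in $\mathcal E$ of the resulting vectors. The iteration takes $O(mn^4\log m)$ arithmetic operations.

**Proposition 1.** *Under the assumptions of Theorem 2 with (a) or (b), every sufficiently large fixed $L$ gives $\|P_{\check V}-P_V\|=O_P(m^{-1/2})$. If instead $L\to\infty$ with $L^4\log m/m\to0$, the error is $O_P(L^2m^{-1/2})$.*

Within any class $\mathcal C_m(p,B)$, the value of $r$ can be found by counting the eigenvalues of $W^m$ above $1/\log m$. By (A.1) and (A.2) below, this count is consistent without knowledge of $p$.

## 5. Example: Application to Genomics

In a differential expression study with known design matrix $S$, the model of Leek and Storey (2008) is

$$X^m=\beta^mS+\Gamma^mG+U^m,$$

where $G$ is the dependence kernel. Regressing out $S$ generally destroys exchangeability, so we apply our estimators first and project afterward. Let $\Pi$ be the projection onto the row space of $S$, centered in the exchangeable setting.

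**Corollary 1.** *Suppose the stacked factors $(S^\top,G^\top)^\top$, with coefficients $(\beta^m,\Gamma^m)$, satisfy Assumptions 1–3. Let $\Delta$ be the limit of $m^{-1}\Gamma^{m\top}\Gamma^m$. If $GS^\top=0$, then*

$$(I-\Pi)W^m(I-\Pi)\to_{a.s.}G^\top\Delta G.$$

*If the stacked model satisfies the hypotheses of Theorem 2, then $P_{\hat V}-\Pi$ estimates the projection onto the row space of $G(I-\Pi)$ with error $O_P(m^{-1/2})$. This second statement does not require $GS^\top=0$.*

Both statements follow by applying the corresponding theorem to the stacked model.

The nitric oxide experiment analyzed by Leek (2011) has twelve arrays, three design contrasts, and two batch contrasts. For those five factors, condition (c) holds, so root-$m$ recovery needs neither symmetry nor moments. With twelve arrays, Theorem 1 allows ten factors besides the intercept, as does Theorem 2 under (a) or (b).

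## 6. Discussion

Exchangeability across samples can replace moment assumptions in the conditional factor model. The tails of the noise determine how quickly the strengths of the factors can be learned. Under any of the conditions of Theorem 2, they do not affect the rate for the space that the factors span.

The results have limits. The root-$m$ theorem requires invariance of the whole noise vector, whereas Theorem 1 also permits a component that only has equal variances. Theorem 3(ii) treats the smallest case not covered by condition (c), and we have not determined whether $\lfloor n/2\rfloor$ is the exact boundary for every $n$. We have not studied numerical performance.

## Appendix: Proofs

Constants $C,c>0$ do not depend on $m$ and may change between lines. The function $\rho_L$ is even, has total variation $4L^2$, and satisfies $0\le\rho_L(z)\le\min(z^2,2L^2)$. Its derivative is 2-Lipschitz and bounded by $2L$.

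### A.1 *Proof of Theorem 1*

A symmetric operator $Z$ on $\mathcal E$ is determined by the values $a^\top Za$, $a\in\mathcal A$. To see this, suppose they all vanish. In the exchangeable setting, polarization gives $(e_j-e_n)^\top Z(e_k-e_n)=0$ for all $j,k$, so $Z=0$. In the signed setting, $Z_{jk}=0$ and $Z_{jj}+Z_{kk}=0$ for $j\ne k$, so $Z=0$ because $n\ge3$. The least squares solution of (2) is therefore a fixed linear function of the right sides, and it reproduces every quadratic form exactly.

Write $L=L_m$. The vectors $\pm a$, $a\in\mathcal A$, lie in one orbit of $\mathcal G$. Hence $\zeta=a^\top\xi_i$ has a symmetric law that does not depend on $a$. For any real $b$,

$$\mathrm E\rho_L(\zeta+b)-\mathrm E\rho_L(\zeta)=\mathrm E\big[\tfrac12\rho_L(\zeta+b)+\tfrac12\rho_L(\zeta-b)-\rho_L(\zeta)\big].$$

The expression in brackets is at most $b^2$ in absolute value, and it equals $b^2$ when $|\zeta|+|b|\le L$.

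Apply this conditionally on $\varepsilon_i$ with $b=a^\top y_i$, and note that $\mathrm E(a^\top y_i)^2=(a^\top\theta_i)^2+\sigma_i^2$. The expectation of the right side of (2) is then within $2\tau_m(L)$ of $a^\top M^ma+\nu_m$, where $\nu_m$ does not depend on $a$.

Let $R_m$ be the largest absolute deviation of these right sides from their expectations. Then

$$\|Z^m-M^m-\nu_mP_{\mathcal E}\|\le C\{\tau_m(L)+R_m\}.$$

Since $r<d$, the smallest eigenvalue of $M^m$ on $\mathcal E$ is zero. Weyl's inequality gives

$$\|W^m-M^m\|\le C\{\tau_m(L)+R_m\}. \tag{A.1}$$

By Hoeffding's inequality,

$$\Pr(R_m>s)\le2|\mathcal A|\exp\{-ms^2/(2L^4)\}. \tag{A.2}$$

In part (i), this bound is summable in $m$ for each $s>0$. Also $\tau_m(L_m)\to0$, by Assumption 3 and monotonicity in $L$. Thus $W^m\to M$ almost surely. Convergence of the eigenvalues and simple eigenvectors follows by continuity.

In part (ii), $\tau_m(L)\le CL^{-p}$ for $L\ge2B$. Integrating the tail bound gives

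$$\frac1m\sum_i\mathrm E\min(|x_i|^4,4L^4)\le CL^{4-p},$$

so $\mathrm ER_m\le CL^{2-p/2}m^{-1/2}$. At $L=m^{1/(4+p)}$, both terms in (A.1) have the stated order. ∎

### A.2 *Proof of Lemma 1*

Number the coordinates $1,\dots,N$ in the chosen order. Before any centering, (4) gives

$$(Ka-a)_{j+1}=(Ka+a)_j\quad(j<N),\qquad (Ka-a)_1=-(Ka+a)_N=-\sum_ja_j.$$

The two vectors thus differ by a cyclic shift with one sign change. This settles the case $T=\mathcal E$ in the signed setting.

For $T=\mathcal E$ in the exchangeable setting, $\sum_ja_j=0$, so no sign change is needed. Centering commutes with the shift.

On a pair space, every signed permutation of the basis is induced by permuting the pairs and swapping samples within pairs. ∎

### A.3 *Two Further Lemmas*

Let $D_m=\sup_{t,z}|\hat F_t(z)-\mathrm E\hat F_t(z)|$. For independent random vectors in $\mathbb R^n$, there is a universal constant $C$ such that

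$$\Pr\{\sqrt m\,D_m>C\sqrt n+s\}\le e^{-2s^2}\qquad(s\ge0). \tag{A.3}$$

This is the standard bound for half-spaces, obtained from symmetrization, chaining, and bounded differences (Devroye and Lugosi, 2001, Chapters 2–4). None of these steps requires identical distributions. Identity (3) gives

$$Q(V)\le2D_m. \tag{A.4}$$

For $T\in\mathcal T$, define $\Omega(a)$ by (5) in the coordinates of $T$. Write $M_T=P_TM^mP_T$ in the same coordinates.

**Lemma 2.** *Suppose Assumptions 1–3 hold with $\varepsilon_i=0$. Suppose also that $T$ is a pair space, or that (a) or (b) holds. There are nonrandom numbers $\eta_m(L)$, with $\lim_{L\to\infty}\limsup_m\eta_m(L)=0$, such that for all $a\in T$ with $|a|\le2$,*

$$\big\|\Omega(a)-(M_Taa^\top-aa^\top M_T)\big\|\le\eta_m(L)\,|P_Va|+CL^2D_m. \tag{A.5}$$

*If also $a\perp Y$, then*

$$\|\Omega(a)\|\le CL^2Q(Y). \tag{A.6}$$

*Here $C$ depends only on $n$.*

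The factor $|P_Va|$ in (A.5) is what permits a fixed truncation level: the bias vanishes on $V^\perp$.

*Proof.* Fix $K=K^{jk}$, and write $\psi=\psi^{jk}$. Integration by parts gives

$$\Big|\int\rho_L\,d(F-F')\Big|\le4L^2\sup|F-F'|$$

for any distribution functions $F,F'$. Hence $|\psi(a)-\mathrm E\psi(a)|\le2L^2D_m$. By Lemma 1, we also have $|\psi(a)|\le L^2Q(Y)$ when $a\perp Y$. This proves (A.6).

To compute the expectation, fix a feature and put

$$\alpha=a^\top\theta_i,\qquad\beta=(Ka)^\top\theta_i,\qquad\zeta=(Ka+a)^\top u_i.$$

By Lemma 1, $(Ka-a)^\top u_i$ has the same law as $\zeta$. So $\mathrm E\psi(a)$ is the average over features of

$$\frac14\mathrm E\{\rho_L(\zeta+\beta+\alpha)-\rho_L(\zeta+\beta-\alpha)\}=\frac14\int_{-\alpha}^{\alpha}\mathrm E\rho_L'(\zeta+\beta+s)\,ds. \tag{A.7}$$

For every real $b$,

$$|\rho_L'(\zeta+b)-\rho_L'(\zeta)-2b|\le4|b|\,1\{|\zeta|+|b|>L\}.$$

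Since $\|K\|\le n-1$, we have

$$|\alpha|\le|P_Va||\theta_i|,\qquad|\alpha|+|\beta|\le2n|\theta_i|,\qquad|\zeta|\le2n|u_i|.$$

Consequently (A.7) differs from $\alpha\beta+\tfrac12\alpha\,\mathrm E\rho_L'(\zeta)$ by at most

$$4n|P_Va|\,|\theta_i|^2\Pr\{|\theta_i|+|u_i|>L/(2n)\}.$$

These errors average to $4n|P_Va|\,\tau_m\{L/(2n)\}$.

It remains to control $\mathrm E\rho_L'(\zeta)$. Under (a), $\zeta$ is symmetric and this expectation is zero. The same is true on a pair space, because swapping the samples in every pair negates each vector of $T$.

Under (b), observe that $\mathrm E[u_i1\{|u_i|\le L/(2n)\}]$ is a $\mathcal G$-invariant vector of $\mathcal E$, and is therefore zero. On the event in this indicator, $\rho_L'(\zeta)=2\zeta$. Hence

$$\tfrac12|\alpha\,\mathrm E\rho_L'(\zeta)|\le|P_Va|\,L|\theta_i|\Pr\{|u_i|>L/(2n)\}.$$

By (b), the average coefficient of $|P_Va|$ vanishes as $m\to\infty$ and then $L\to\infty$.

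Finally, the average of $\alpha\beta$ is $(M_Ta)^\top Ka$, which is unaffected by centering $Ka$. Before centering,

$$K^{kj}-K^{jk}=2(e_je_k^\top-e_ke_j^\top).$$

The leading term of $\Omega_{jk}(a)$ is therefore $(M_Ta)_ja_k-a_j(M_Ta)_k$. This proves (A.5). ∎

**Lemma 3.** *In the exchangeable setting, there is $c_n>0$ with the following property. For every subspace $Y\subset\mathcal E$ with $\dim Y\le\lfloor n/2\rfloor$, some pair space $T$ satisfies $|P_Ty|\ge c_n|y|$ for all $y\in Y$.*

*Proof.* We first claim that a list of at least $2s$ points that affinely spans $\mathbb R^s$ contains $s$ disjoint pairs with linearly independent differences. This is clear for $s=1$.

For $s\ge2$, choose an affine basis $z_0,\dots,z_s$ from the list, and one further member $z$. The barycentric coordinates of $z$ sum to one, so they are not all equal to one. Relabel so that the coordinate belonging to $z_0$ is not one. Then $z-z_0$ does not lie in the direction space of the hyperplane through $z_1,\dots,z_s$. Remove $z$ and $z_0$, and pass to the quotient by $z-z_0$. The remaining points affinely span that quotient, and induction proves the claim.

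Now put a basis of $Y$ in the columns of an $n\times s$ matrix. Its rows affinely span $\mathbb R^s$, because $Y$ contains no nonzero constant vector. Apply the claim, and extend the pairs to $\lfloor n/2\rfloor$ disjoint pairs. For the resulting pair space, $P_T$ is injective on $Y$.

Thus $\max_T\min_{y\in Y,|y|=1}|P_Ty|$, with the maximum over pair spaces, is positive. It is continuous in $Y$, and the Grassmannians are compact. ∎

### A.4 *Proof of Theorem 2*

The range of $M_T$ is $P_TV$, and its kernel in $T$ is $T\cap V^\perp$. By Assumption 2, there is $\lambda>0$ such that all positive eigenvalues of all the $M_T$ are at least $\lambda$ for large $m$.

We work on the event

$$\|W^m-M^m\|\le\lambda/32,\qquad 2D_m\le m^{-1/3}. \tag{A.8}$$

By (A.1)–(A.3), its complement has probability at most $Ce^{-cm^{1/5}}$ for large $m$.

*Step 1: $V$ is admissible.* If $\dim T>r$, then $T\cap V^\perp\ne\{0\}$. Comparing $\hat a_T$ with a unit vector in this intersection gives

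$$\lambda\operatorname{dist}(\hat a_T,T\cap V^\perp)^2\le\hat a_T^\top M^m\hat a_T\le2\|W^m-M^m\|\le\lambda/16.$$

The distance is therefore at most $1/4$.

*Step 2: a bound for one direction.* Under (a) or (b), take $T=\mathcal E$. Otherwise we are in the exchangeable setting under (c), and we let $T$ be any pair space. In either case $\dim T>r$ and Lemma 2 applies. Fix $L$ so that $\eta_m(L)\le\lambda/8$ for all large $m$. This level is used only in the proof.

Write $a\in T$ as $a'+a''$, with $a'\in P_TV$ and $a''\in T\cap V^\perp$. The matrix $M_Taa^\top-aa^\top M_T$ maps $a''$ to $|a''|^2M_Ta'$. Its norm is thus at least $\lambda|a'||a''|$. Also $|P_Va|\le|a'|$. Combining (A.5) and (A.6), we obtain

$$|P_Va|\le C\{Q(Y)+D_m\}\qquad\text{if }a\in T\cap Y^\perp,\ |a|\le2,\ |a''|\ge\tfrac14. \tag{A.9}$$

*Step 3: a bound for subspaces.* Let $Y$ be admissible with $\dim Y\le r$. Choose $a_0\in T\cap Y^\perp$ within $1/4$ of $\hat a_T$. Step 1 gives $|a_0''|\ge1/2$.

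For any unit vector $b\in T\cap Y^\perp$, both $a_0+b/4$ and $a_0-b/4$ meet the conditions of (A.9). Subtracting gives $|P_Vb|\le C\{Q(Y)+D_m\}$. Since $T\cap Y^\perp$ is the orthogonal complement of $P_TY$ in $T$, every unit $v\in V$ satisfies

$$\operatorname{dist}(P_Tv,P_TY)\le C\{Q(Y)+D_m\}.$$

When $T=\mathcal E$, the left side is $\operatorname{dist}(v,Y)$. Under (c), the space $Y+\mathbb Rv$ has dimension at most $\lfloor n/2\rfloor$. Lemma 3 then supplies a pair space for which the left side is at least $c_n\operatorname{dist}(v,Y)$. In all cases,

$$\max_{v\in V,\,|v|=1}\operatorname{dist}(v,Y)\le C\{Q(Y)+D_m\}. \tag{A.10}$$

*Step 4: conclusion.* If $\dim Y<r$, the left side of (A.10) equals one. This forces $Q(Y)>m^{-1/3}$ for large $m$. On the other hand, $V$ is admissible, and $Q(V)\le m^{-1/3}$ by (A.4) and (A.8). Hence $\hat r=r$ and $Q(\hat V)\le Q(V)\le2D_m$.

For subspaces of equal dimension, the left side of (A.10) is $\|P_Y-P_V\|$. Thus $\|P_{\hat V}-P_V\|\le CD_m$, and (A.3) gives the probability bound. The almost sure statement follows from the Borel–Cantelli lemma.

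When $\mathcal T=\{\mathcal E\}$, the argument uses only $n$, a lower bound on $\lambda_r(M^m)$, and upper bounds on $\tau_m$ and $\eta_m$. This proves the uniformity stated after the theorem. ∎

### A.5 *Proof of Proposition 1*

Almost surely, $H\to M^+$ and $L^2D_m\to0$. Put $e(a)=|P_Va|$. Each starting vector $a_0$ has $e(a_0)\to0$.

An iterate has the form $a=a_0+w$, with $w$ in the range of $H$ and $w\perp a_0$. For large $m$,

$$|w|\le2|P_Vw|\le2\{e(a)+e(a_0)\}.$$

If $e(a)$ and $e(a_0)$ are at most $\kappa\le1/4$, then $1\le|a|^2\le1+16\kappa^2$. Lemma 2 gives

$$\Omega(a)a=|a|^2M^ma-(a^\top M^ma)a+O\{\eta_m(L)e(a)+L^2D_m\}.$$

Now $M^ma=M^mP_Va$, $P_VHM^m\to P_V$, and $a^\top M^ma\le Ce(a)^2$. The next iterate $a^+$ therefore satisfies

$$e(a^+)\le C\{\kappa+\eta_m(L)+o(1)\}\,e(a)+CL^2D_m.$$

For small $\kappa$ and large $L$ and $m$, the coefficient of $e(a)$ is at most $1/2$. All iterates then stay in the region $e(a)\le\kappa$. The final ones satisfy $e(a)\le m^{-1}+2CL^2D_m$.

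The Gram matrix of the $d-r$ final vectors dominates the identity, since the starting vectors are orthonormal and orthogonal to all the corrections. Hence

$$\|P_{\check V}-P_V\|\le\sqrt d\,(m^{-1}+2CL^2D_m),$$

and (A.3) completes the proof. ∎

### A.6 *Proof of Theorem 3*

We use Le Cam's method (Tsybakov, 2009, Chapter 2). If two mixtures of models are at total variation distance $\pi$, every test between them has an error probability of at least $(1-\pi)/2$. Also $\pi\le\frac12\sqrt{\chi^2}$.

**Part (i).** Put $\sigma=m^{1/(4+p)}$ and $N=\lfloor\sigma^4\rfloor$. Then $N/m\le\sigma^{-p}$ and $N/m\sim m^{-p/(4+p)}$.

Give the first $N$ features Gaussian noise with covariance $\sigma^2P_{\mathcal E}$, and the rest Gaussian noise with covariance $P_{\mathcal E}$. The average $p$th absolute moment is bounded, so the tail condition holds for large $B$.

Let $v_1,\dots,v_r$ be an orthonormal basis of $V$. Let the signals of the last $m-N$ features cycle through $2v_1,v_2,\dots,v_r$. For the first $N$ features, compare $\theta_i=0$ with $\theta_i=\pm w$, where $w\in V$ is a unit vector and the signs are independent and fair. Direct integration gives

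$$1+\chi^2=\cosh(\sigma^{-2})^N\le\exp\{N/(2\sigma^4)\}\le e^{1/2}.$$

The total variation distance is therefore below $1/2$.

For every choice of signs, the two values of $M^m$ differ by $(N/m)ww^\top$. Taking $w=v_1$ changes the leading eigenvalue by $N/m$. For $r\ge2$, taking $w=(v_1+v_2)/\sqrt2$ rotates the leading eigenvector through an angle of order $N/m$, and the eigenvalue gap tends to $3/r$. This proves (i).

**Part (ii).**

*Step 1: an algebraic identity.* The permutations act on the plane $\mathcal E$ as the symmetries of an equilateral triangle. In a suitable complex coordinate $w$, they preserve $\operatorname{Re}w^3$. Rotating the coordinates by $\pi/12$ gives an orthonormal basis $v,a$ such that, with $y=v^\top t$ and $z=a^\top t$, the cubic

$$J(t)=y^3-3yz^2+3y^2z-z^3$$

is invariant. Put

$$\omega(t)=-\frac{J(t)}{2|t|^2},\qquad R=4y^2-|t|^2,$$

with $\omega(0)=0$. Expansion shows that $J=(y+z)R-2y|t|^2$. Hence $y-\omega=(y+z)R/(2|t|^2)$, and

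$$z(y-\omega)=\frac{y\,(J-yR+2y|t|^2)+(|t|^2-y^2)R}{2|t|^2}. \tag{A.11}$$

The right side is a polynomial in $y$ whose coefficients are invariant functions of $t$, smooth away from zero.

*Step 2: two noise laws.* The function $\omega$ is odd, invariant, and homogeneous of degree one. For $0<b\le1$, the functions $k_\pm(t)=e^{-|t|}(e^{\mp ib\omega(t)}-1)$ satisfy

$$|\partial^\alpha k_\pm(t)|\le C_\alpha b\,|t|^{1-|\alpha|}e^{-|t|/2}\qquad(t\ne0).$$

Split $k_\pm$ smoothly over the annuli $|t|\asymp2^j$, $j\in\mathbb Z$. Integration by parts bounds the inverse Fourier transform of the $j$th piece by $Cb\,2^{3j}\min\{1,(2^j|x|)^{-4}\}$. Summing these bounds for $|x|\ge1$, and using $\int|k_\pm|\le Cb$ for $|x|<1$, bounds the inverse transform of $k_\pm$ by $Cb(1+|x|)^{-3}$. This transform is real because $\omega$ is odd.

The function $e^{-|t|}$ is the characteristic function of the density $(2\pi)^{-1}(1+|x|^2)^{-3/2}$. We may therefore fix $b$ so small that $\exp\{-|t|\mp ib\omega(t)\}$ are characteristic functions of invariant densities. Both densities lie between constant multiples of $(1+|x|)^{-3}$, so their tails are $O(1/L)$.

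For $0\le\delta\le1$, draw a fair sign, take the signal $\pm b(v+\delta a)$, and use the corresponding noise law. The resulting density $f_\delta$ is at least $c(1+|x|)^{-3}$. Its characteristic function is

$$\varphi_\delta(t)=e^{-|t|}\cos\{b(y+\delta z-\omega)\}.$$

The derivative at $\delta=0$ is

$$h(t)=-bz\,e^{-|t|}\sin\{b(y-\omega)\}.$$

For $j\le2$, the derivatives of order $j$ of $h$ are $O(|t|^{2-j}e^{-|t|/2})$. By Taylor's formula, the same holds for $(\varphi_\delta-\varphi_0-\delta h)/\delta^2$, uniformly in $\delta$. Thus

$$(\varphi_\delta-\varphi_0)/\delta\to h\quad\text{in the Sobolev space }H^2. \tag{A.12}$$

By Plancherel's theorem, the $H^2$ norm of the Fourier transform of $f$ is equivalent to $\|f\|_*=\{\int|f|^2(1+|x|)^4dx\}^{1/2}$.

*Step 3: imitating the derivative without moving $V$.* We approximate $h$ in $H^2$ in three stages.

1. Multiply $h$ by a smooth radial cutoff supported in an annulus. The derivative bounds above make the error tend to zero as the annulus expands.
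2. Write $h=-b^2e^{-|t|}z(y-\omega)\operatorname{sinc}\{b(y-\omega)\}$, where $\operatorname{sinc}s=(\sin s)/s$. Replace sinc by a Taylor polynomial. By (A.11), the result is a polynomial in $y$ with smooth invariant coefficients supported in the annulus.
3. Replace the variable $y$ of this polynomial by $\sin(\kappa y)/\kappa$, with $\kappa$ small.

The last two approximations converge uniformly on the annulus, together with their derivatives. The outcome is a finite sum of terms $e^{i\gamma y}$ times smooth invariant functions supported in the annulus. For small $\kappa$, all these frequencies satisfy $|\gamma|\le1$.

Let $\dot f$ be the inverse transform of $h$, which is real. Invert the transforms and take real parts. For any $\epsilon>0$, we obtain finitely many numbers $\gamma_l\in[-1,1]$ and real invariant Schwartz functions $q_l$, with $\int q_l=0$, such that

$$\Big\|\dot f-\sum_lq_l(\cdot-\gamma_lv)\Big\|_*<\epsilon. \tag{A.13}$$

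*Step 4: two mixtures.* Write $q_l=q_l^+-q_l^-$ for the positive and negative parts, and put $\mu=\sum_l\int q_l^+=\sum_l\int q_l^-$. Define the densities

$$g_0=\frac{f_0+\delta\sum_lq_l^+(\cdot-\gamma_lv)}{1+\delta\mu},\qquad g_1=\frac{f_\delta+\delta\sum_lq_l^-\{\cdot-\gamma_l(v+\delta a)\}}{1+\delta\mu}.$$

Each is a finite mixture of shifted invariant laws. The shifts lie in $\mathbb Rv$ for $g_0$ and in $\mathbb R(v+\delta a)$ for $g_1$.

By (A.12), (A.13), and continuity of translation in $\|\cdot\|_*$, we have $\|g_1-g_0\|_*\le2\epsilon\delta$ for small $\delta$. Since $g_0\ge c(1+|x|)^{-3}$ for small $\delta$,

$$\chi^2(g_1,g_0)\le C\epsilon^2\delta^2,$$

where $C$ does not depend on $\epsilon$.

Given $A$, take $\delta=3A/\sqrt m$. Choose $\epsilon$ so small that the $m$-fold products of $g_0$ and $g_1$ are within $1/4$ in total variation for all large $m$. The projections onto the two factor spaces are at distance $\delta/\sqrt{1+\delta^2}$, which exceeds $2A/\sqrt m$ for large $m$.

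Each product arises by drawing a signal and a noise law for every feature from a finite list. The added components have signals bounded by 2, finite first moments, and total probability $O(\delta)$. So, with probability tending to one, the drawn model belongs to $\mathcal C_m(1,B)$, for a $B$ that depends only on $b$. The maximal error probability over that class is at least $3/8-o(1)$. ∎
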